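# Optimal Monte Carlo estimation of a mean from conditional samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the mean of a non-negative random variable $X$ with a simulator of the laws of $X$ given $X>x$, which is the setting of nested sampling. Walter (2017) obtained unbiased estimators with finite variance under a moment of order $1+\varepsilon$, with a tuning that depends on $\varepsilon$. We determine the exact moment conditions and the best variance over all algorithms. The local minimax variance per sample is an explicit quantity $\sigma_*^2$, finite if and only if $\mathrm E[X\log^+X]<\infty$. Under this condition alone, one unbiased estimator with a deterministic budget, which uses no information on the law of $X$, satisfies a Central Limit Theorem with variance $\sigma_*^2$. Furthermore, a single unbiased estimator can have finite variance and finite expected cost for all laws with a finite $X\log X(\log\log X)^\gamma$ moment if and only if $\gamma\ge1/2$. The results are made explicit for Pareto and heavier tails.

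## 1 Introduction

Nested sampling (Skilling 2006) computes the evidence of a Bayesian model. This is the mean $m$ of a non-negative random variable $X$, the likelihood of a parameter drawn from the prior. The method rests on the formula
$$m=\int_0^\infty p_x\,dx,\qquad p_x=\mathrm P[X>x],$$
and on a simulator of $X$ given $X>x$. It keeps $N$ *live points* and repeatedly replaces the smallest one by a sample conditioned to exceed it. Chopin and Robert (2010) proved a Central Limit Theorem (CLT) under smoothness assumptions.

Walter (2017) connected this algorithm with the Poisson process of rare event simulation (Guyader et al. 2011). He proved that, with corrected weights, the infinite run is unbiased and has finite variance when $\mathrm E[X^{1+1/N}]<\infty$. A random truncation in the manner of McLeish (2011) and Rhee and Glynn (2015) then gives a finite expected cost. These estimators cannot have finite variance without a moment of order larger than 1, and $N$ has to be chosen according to that moment.

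Later work went in two directions. Unbiasedness was obtained for general splitting and Sequential Monte Carlo schemes (Bréhier et al. 2016; Salomone et al. 2018). Higson et al. (2019) let the number of live points vary, allocated them according to the remaining evidence, and reported numerical gains. Martino and Llorente (2026) give a recent review. A related design question appears in survival analysis with staggered entry (Link 1993). We are not aware of a lower bound covering all algorithms built on the conditional simulator, nor of a necessary and sufficient moment condition.

This paper supplies both. Counting one unit of cost per sample, we prove that:

1. the best variance per sample, in the local minimax sense and over all algorithms, is an explicit number $\sigma_*^2$ (Theorem 1 and Corollary 1);
2. it is finite if and only if $\mathrm E[X\log^+X]<\infty$, and otherwise no algorithm converges locally uniformly at the square-root rate (Proposition 1 and Theorem 1);
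3. one unbiased estimator with a deterministic budget satisfies a CLT with variance $\sigma_*^2$ whenever $\sigma_*<\infty$ (Theorem 3);
4. one unbiased estimator can have finite variance and finite expected cost on the whole class $X\log X(\log\log X)^\gamma$ exactly when $\gamma\ge1/2$, and for $\gamma>1/2$ its variance can be made asymptotically optimal (Theorems 2 and 3).

Like Walter, we assume that $X$ has a continuous *cdf* and that conditional sampling is exact. The lower bounds concern algorithms that access the law of $X$ only through the simulator.

Section 2 defines $\sigma_*$ and gives the lower bound. Section 3 builds unbiased estimators and finds the critical moment. Section 4 presents the efficient estimator, and Section 5 treats heavy-tailed examples. The proofs are in the Appendix.

## 2 Ideal variance

### 2.1 Framework

Let $\mathcal P$ be the set of laws on $[0,\infty)$ with continuous *cdf* and finite mean. Let $X$ have law $\mu\in\mathcal P$, and put $t_x=-\log p_x$. The mean of another law $\nu$ is written $m_\nu$. For $\gamma\ge0$ and $0<\delta<1$, set
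$$\Phi_\gamma(x)=x\log(e+x)\big(\log\log(e^e+x)\big)^\gamma,\qquad \mathcal P_\gamma=\{\mu\in\mathcal P:\ \mathrm E[\Phi_\gamma(X)]<\infty\},$$
$$\mathcal V_\delta(\mu)=\{\nu\in\mathcal P:\ \nu\ll\mu,\ |d\nu/d\mu-1|\le\delta\}.$$
Thus $\mathcal P_0$ is the class where $\mathrm E[X\log^+X]<\infty$.

**Definition 1 (Algorithm).** At each step an algorithm chooses a threshold $x\ge0$, as a measurable function of the previous samples and of an independent random seed. It receives a sample from $\mu(\cdot\mid X>x)$, or a fixed symbol if $p_x=0$. At an a.s. finite stopping time $\tau$, its *cost*, it returns a measurable function of the seed and the samples.

### 2.2 Definition and computation

**Definition 2 (Ideal variance).** Let $\mathcal S(\mu)$ be the set of bounded Borel functions $s$ such that $\operatorname{var}[s(X)\mid X>x]\le1$ whenever $p_x>0$. For $0<y\le\infty$, put
$$\sigma_y=\sup_{s\in\mathcal S(\mu)}\operatorname{cov}[X\wedge y,\,s(X)].$$
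The ideal variance is $\sigma_*^2$, where $\sigma_*=\sigma_\infty$.

To compute it, define for $u\in(0,1)$
$$r_y(u)=\frac1u\int_0^yp_x\,\mathbf 1_{p_x<u}\,dx\in[0,y],\qquad r=r_\infty. \tag{1}$$
The number $r(u)$ is the mean residual life of $X$ at its upper quantile of order $u$. For measurable $\rho\ge0$ on $(0,1)$, let
$$\|\rho\|_*=\sup_{g\in\mathcal G}\int_0^1\rho g,\qquad\mathcal G=\Big\{g\ge0:\ \int_0^ug^2\le u\ \text{ for all }u\in(0,1]\Big\}.$$

For $\rho\in L^2$, let $\rho^\circ$ be the square root of the right derivative of the least concave majorant of $u\mapsto\int_0^u\rho^2$. It is non-increasing, and its square is the level function of $\rho^2$ in the sense of Halperin (1953). A similar construction gives optimal randomising distributions in Kahalé (2020).

**Lemma 1.** If $\rho\ge0$ is in $L^2$, then $\rho^\circ\le\sup\rho$ and, with $0/0=0$,
$$\|\rho\|_*=\int_0^1\rho^\circ=\int_0^1\rho^2/\rho^\circ .$$

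Let $\mathcal E=\int_0^\infty p_xt_x\,dx>0$ be the cumulative residual entropy of $X$ (Rao et al. 2004).

**Proposition 1 (Properties of $\sigma_*$).**

(a) $\sigma_y=\|r_y\|_*$ for all $y\le\infty$, and $\sigma_y\uparrow\sigma_*$ as $y\to\infty$.

(b) $\mathcal E\le\sigma_*\le\mathcal E+m/2$, and $\sigma_*=\mathcal E$ if $r$ is non-increasing. Moreover $\sigma_*<\infty$ if and only if $\mu\in\mathcal P_0$.

(c) If $\operatorname{var}[X]<\infty$, then $\sigma_*^2\le\operatorname{var}[X]$. Equality holds if and only if $\operatorname{var}[X\mid X>x]\le\operatorname{var}[X]$ whenever $p_x>0$.

(d) If $\mu\in\mathcal P_0$, then $\sup_{\nu\in\mathcal V_\delta(\mu)}|\sigma_y(\nu)-\sigma_*(\mu)|\to0$ as $(y,\delta)\to(\infty,0)$.

### 2.3 Comparison with arbitrary algorithms

The Cramér–Rao inequality can fail at a single point for sequential estimators (Simons 1980). We therefore state the bound on an arbitrarily small neighbourhood of $\mu$.

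**Theorem 1 (Lower bound).** Let $\mu\in\mathcal P$ and $0<\delta<1$. Let $\mathcal A_c$ be the set of algorithms such that $\mathrm E_\nu[\tau]\le c$ for all $\nu\in\mathcal V_\delta(\mu)$, and put
$$\mathcal R(c,\delta)=\inf_{Z\in\mathcal A_c}\ \sup_{\nu\in\mathcal V_\delta(\mu)}c\,\mathrm E_\nu[(Z-m_\nu)^2].$$

(a) $\liminf_{c\to\infty}\mathcal R(c,\delta)\ge\sigma_*^2(\mu)$.

(b) For every $c>0$, if $Z\in\mathcal A_c$ is unbiased on $\mathcal V_\delta(\mu)$, then $c\sup_{\nu\in\mathcal V_\delta(\mu)}\operatorname{var}_\nu[Z]\ge\sigma_*^2(\mu)$.

(c) If $\mu\notin\mathcal P_0$, then for every $M>0$, all large $c$ and all $Z\in\mathcal A_c$,
$$\sup_{\nu\in\mathcal V_\delta(\mu)}\mathrm P_\nu\big[\sqrt c\,|Z-m_\nu|>M\big]\ge1/4.$$

## 3 Randomised unbiased estimators

### 3.1 Varying number of live points

**Definition 3 (Schedule).** A schedule is a sequence of integers $N_1,\dots,N_K$ with $N_K=1$, and with $N_i\ge2$ and $N_{i+1}\ge N_i-1$ for $i<K$. To run it, draw $N_1$ live points from $\mu$. At step $i$, remove the smallest live point $X_i$ and, if $i<K$, add $N_{i+1}-N_i+1$ samples from $\mu(\cdot\mid X>X_i)$.

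Each sample is removed exactly once, so the cost is $K$. Put
$$\pi_i=\prod_{j\le i}\Big(1-\frac1{N_j}\Big),\qquad M_x=\operatorname{card}\{i:X_i\le x\},\qquad\widehat p_x=\pi_{M_x}.$$
This is dynamic nested sampling (Higson et al. 2019) with Walter's weights. It is also the product-limit estimator for left-truncated data. The unbiasedness below and its martingale proof are of a standard kind (Keiding and Gill 1990; Bréhier et al. 2016).

**Proposition 2 (Statistical properties of a schedule).** One has $\mathrm E[\widehat p_x]=p_x$ for all $x$. For $y<\infty$, the variance $v$ of $\int_0^y\widehat p_x\,dx$ satisfies $Kv\ge\sigma_y^2$.

### 3.2 Block estimators

Set $y_0=0$ and, for $k\ge1$,
$$y_k=\exp(2^k),\qquad B_k=[y_{k-1},y_k),$$
$$W_k=\int_{B_k}p_x\,dx,\qquad a_k=2^k\int_{B_k}\max(p_x,y_k^{-2})\,dx.$$
Then $m=\sum_kW_k$. We attach two procedures to the block $B_k$.

- The *block estimator* is $\xi_k=\int_{B_k}\widehat p_x\,dx$. With $N=2^k$, its schedule consists of $2N^2+1$ terms equal to $N$, followed by $N-1,\dots,1$. It costs at most $3\cdot4^k$.
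- A *probe with $N\ge1$ points* runs ordinary nested sampling with $N$ live points until $2^{k+1}N$ points have been removed. It returns $\widehat a_k=2^k\int_{B_k}e^{-M_x/N}dx$, where $M_x$ counts the removed points in $[0,x]$. It costs at most $3\cdot2^kN$.

A probe gives a rough value of $a_k$ at a fraction of the cost of $\xi_k$.

**Lemma 2.**

(a) $\mu\in\mathcal P_\gamma$ if and only if $\sum_kk^\gamma a_k<\infty$.

(b) $\mathrm E[\xi_k]=W_k$ and $\mathrm E[\xi_k^2]\le9\cdot4^{-k}a_k^2$.

(c) For $0<\theta\le N$ and $z\ge0$,
$$\mathrm P\big[|\log(\widehat a_k/a_k)|\ge z\big]\le2\exp\big(2^{k+1}\theta^2/N-\theta z\big).$$

For $\lambda>0$, draw $R\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ with mean $\lambda$. Let $S_k(\lambda)$ be the sum of $R$ independent copies of $\xi_k$, divided by $\lambda$. This is the independent-levels randomisation of Vihola (2018). Since $\operatorname{var}[R]\le\lambda$,
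$$\mathrm E[S_k(\lambda)]=W_k,\qquad\operatorname{var}[S_k(\lambda)]\le\frac{9a_k^2}{4^k\lambda},\qquad\text{expected cost}\le3\cdot4^k\lambda. \tag{2}$$

### 3.3 Finiteness of the variance

Fix positive numbers $b_k$ with $\sum_kb_k\le1$. The default choice is
$$b_k=\frac1{(k+3)\log^2(k+3)}. \tag{3}$$

**Proposition 3 (A simple estimator).** Let $\widehat Z=\sum_kS_k(4^{-k}b_k)$, with independent terms. For every $\mu\in\mathcal P$,
$$\mathrm E[\widehat Z]=m,\qquad\mathrm E[\tau]\le3,\qquad\operatorname{var}[\widehat Z]\le9\sum_ka_k^2/b_k.$$
With (3), the series converges on $\mathcal P_\gamma$ for every $\gamma>1/2$. For a given $\mu\in\mathcal P_0$, it converges with $b_k=a_k/\sum_ja_j$.

So each law in $\mathcal P_0$ has a finite-variance estimator of its own. The next result gives the exact exponent needed for one estimator to serve a whole class.

**Theorem 2 (Critical moment).** Let $\gamma\ge0$. There exists an algorithm that is unbiased, with finite variance and finite expected cost, for every $\mu\in\mathcal P_\gamma$ if and only if $\gamma\ge1/2$.

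No uniformity in $\mu$ is assumed in the negative part.

## 4 Efficient estimator

### 4.1 Optimal schedule

Let $y\ge2$. Draw a *pilot* of $n_0=\lceil y^{16}\rceil$ *iid* samples from $\mu$. Define $\widetilde r$ as $r_y$ in (1), with the empirical tail $\widetilde p_x$ in place of $p_x$. Put
$$G_0=\widetilde r^{\,\circ}+1/y,\qquad G(u)=y^9\,G_0\big((u-y^{-2})_+\big),$$
where $G_0(0)=G_0(0+)$. Starting from $\pi_0=1$, set
$$N_{i+1}=\lceil\pi_iG(\pi_i)\rceil, \tag{4}$$
and stop at the first $K$ with $N_K=1$.

When $r$ is non-increasing, this rule aims at a population proportional to $ur(u)=\mathrm E[(X-x)_+]$ at the level $x$ with $p_x=u$. This is close to the heuristic of Higson et al. (2019). The concave majorant accounts for the fact that live points leave one at a time.

**Proposition 4 (Efficiency of the schedule).** Rule (4) defines a schedule with $K\le2y^{10}$. Let $v$ be the variance of $\int_0^y\widehat p_x\,dx$ given the pilot. For every $\mu\in\mathcal P$,
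$$\mathrm E\big[(\sqrt{Kv}-\sigma_y)^2\big]\le49/y^2,\qquad\mathrm E\big[(\|\widetilde r\|_*-\sigma_y)^2\big]\le y^{-6}.$$

### 4.2 Pseudo-code

Let $c$ be the budget. Let $k_0$ and $k_1$ be the largest integers such that $y_{k_0}\le c^{1/30}$ and $4^{k_1}\le c/50$. We take $c\ge c_0$, a sufficiently large absolute constant, so that in particular $1\le k_0<k_1$. Put $y=y_{k_0}$ and $\kappa_j=3\exp(2^{j+3})$. Every run below uses fresh samples.

**Algorithm 1 (Estimators $\widehat\alpha_c$ and $\widehat Z_c$).**

1. *Probes.* For $j=k_0,k_0-1,\dots,1$, probe each block $k_0<k\le k_1$ with $2^{k-j}$ points, and put $d_{k,j}=2^j\kappa_j\widehat a_k$. Stop at the first $j$ such that $\sum_kd_{k,j}\le2^{-j}$, and set $J=j$ and $d_k=d_{k,j}$. If there is no such $j$, set $J=0$ and $d_k=0$.
2. *Middle blocks.* Compute $H_2=\sum_{k_0<k\le k_1}S_k\big(4^{k_1-k}(b_k+d_k)\big)$. Let $\tau'$ be the cost of Steps 1 and 2.
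3. *Far tail.* For $\widehat\alpha_c$, draw $X'\sim\mu$ and set $H_3=(X'-y_{k_1})_+$. For $\widehat Z_c$, set $H_3=\sum_{k>k_1}S_k(4^{k_1-k}b_k)$. In both cases put $c_3=1+3\cdot4^{k_1}\sum_{k>k_1}b_k$.
4. *Body.* Build the schedule (4) and run it $R=\lfloor(c-\tau'-c_3-n_0)/K\rfloor$ times. Let $H_4$ be the average of the $R$ values of $\int_0^y\widehat p_x\,dx$.
5. Return $H_2+H_3+H_4$.

### 4.3 Convergence rate

**Theorem 3 (Efficient unbiased estimation).** Fix any sequence $(b_k)$ as in Section 3.3.

(a) For every $\mu\in\mathcal P$ and $c\ge c_0$, the estimators $\widehat\alpha_c$ and $\widehat Z_c$ are unbiased. The cost of $\widehat\alpha_c$ never exceeds $c$, and the expected cost of $\widehat Z_c$ is at most $c$.

(b) If $\mathrm E[X\log^+X]<\infty$, then as $c\to\infty$
$$\sqrt c\,(\widehat\alpha_c-m)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma_*^2),$$
and likewise for $\widehat Z_c$. Moreover $\|\widetilde r\|_*\to\sigma_*$ in probability.

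(c) If $\sum_ka_k^2/b_k<\infty$, then $\operatorname{var}[\widehat Z_c]<\infty$ for all $c\ge c_0$, and $c\operatorname{var}[\widehat Z_c]\to\sigma_*^2$. With (3), this holds on $\mathcal P_\gamma$ for every $\gamma>1/2$.

The limits in (b) and (c) are unchanged if the algorithm with budget $c$ is run on a law $\nu_c\in\mathcal V_{\delta_c}(\mu)$, where $\delta_c\to0$, and is centred at $m_{\nu_c}$.

Part (b) provides asymptotically exact confidence intervals, even when $X$ has no moment of order larger than 1.

**Corollary 1 (Local minimax variance).** For every $\mu\in\mathcal P$,
$$\lim_{\delta\to0}\liminf_{c\to\infty}\mathcal R(c,\delta)=\lim_{\delta\to0}\limsup_{c\to\infty}\mathcal R(c,\delta)=\sigma_*^2(\mu).$$

Together with Proposition 1(c), this settles the comparison with classical Monte Carlo at equal cost. For a square-integrable $X$, conditional sampling helps if and only if conditioning on some event $\{X>x\}$ increases the variance.

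**Remark 1.** The constants in Algorithm 1 were chosen to shorten the proofs, and $c_0$ is far too large for practical use. Theorem 3 is an asymptotic statement. Proposition 3 and Theorem 2 need no large budget.

## 5 Application to heavy tails

### 5.1 Pareto distribution

Let $p_x=1\wedge x^{-a}$ with $a>1$, so that $m=a/(a-1)$. Then $r(u)=u^{-1/a}/(a-1)$ is decreasing, and Proposition 1(b) gives
$$\sigma_*^2=m^2(m-1)^2.$$

Walter (2017, Section 4.1) computes the product of expected cost and variance for his recommended geometric truncation. It equals $(N^2+N-1)\,m(m-1)^2/(N+1-m)$, for $N\ge2$ and $N>m-1$. Its ratio to $\sigma_*^2$ is
$$\frac{N^2+N-1}{m(N+1-m)}\ \ge\ \frac{4(N^2+N-1)}{(N+1)^2}\ \ge\ \frac{20}9 .$$
As $a\downarrow1$, $N$ must tend to infinity and the middle term tends to 4.

He also finds that classical Monte Carlo beats his optimally truncated estimator for $a\gtrsim2.5$. By contrast, $\sigma_*^2/\operatorname{var}[X]=m(2-m)<1$ for every $a>2$.

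### 5.2 Tail index equal to one

The second moment of Walter's ideal estimator is
$$2\int_0^\infty\!\!\int_0^xp_x\,p_{x'}^{1-1/N}\,dx'\,dx\ \ge\ \sup_x x^2p_x^{2-1/N},$$
and random truncation only increases it (Walter 2017, Sections 2.2 and 3.1). If $p_x\sim x^{-1}(\log x)^{-a}$ with $a>1$, it is therefore infinite for every $N$.

For $a>2$, this law belongs to every $\mathcal P_\gamma$, so $\widehat Z_c$ has a finite and asymptotically optimal variance. For $1<a\le2$, Theorem 1(c) rules out a locally uniform square-root rate for every algorithm.

## 6 Conclusion

With a conditional simulator, the condition $\mathrm E[X\log^+X]<\infty$ plays the role that a second moment plays for *iid* sampling, and $\sigma_*^2$ plays the role of the variance. Nested sampling with a suitable schedule attains this variance. Neither unbiasedness nor ignorance of the law changes the limit in the CLT. A finite variance over a whole moment class requires the additional factor $(\log\log X)^{1/2}$.

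We have not treated the tuning for moderate budgets, nor the effect of Markov chain approximations of the simulator.

## Appendix

Let $Q(u)=\int_0^\infty\mathbf 1_{u\le p_x}\,dx$ and $U=p_X$. By continuity of the *cdf*, $U$ is uniform on $(0,1)$, $X=Q(U)$ a.s., and $\{X>x\}=\{U<p_x\}$ a.s. Also $p_x$ takes every value in $(0,1]$.

For $\phi\in L^2(0,1)$, put $A(u)=\int_0^u\phi$ and $D\phi(u)=A(u)/u-\phi(u)$. Then $(A^2/u)'=\phi^2-(D\phi)^2$ a.e., and $A(u)^2/u\to0$ at $0$. This gives the classical identity (see Efron and Johnstone 1990)
$$\int_0^u(D\phi)^2=u\operatorname{var}[\phi(U)\mid U<u]. \tag{5}$$
Since $D\mathbf 1_{(0,p]}(u)=(p/u)\mathbf 1_{p<u}$, we have $r_y=D(Q\wedge y)$.

A non-increasing function $F\ge0$ is a.e. a mixture of indicators of intervals $(0,u)$. Hence
$$\int_0^1g^2F\le\int_0^1F\qquad\text{for all }g\in\mathcal G. \tag{6}$$

The letter $C$ denotes positive constants that do not depend on $k$.

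### Proof of Lemma 1

Let $V(u)=\int_0^u\rho^2$ and let $\overline V$ be its least concave majorant. On each component $(u_1,u_2)$ of the open set $\{V<\overline V\}$, the function $\overline V$ is affine and agrees with $V$ at the endpoints. There $(\rho^\circ)^2$ is the average of $\rho^2$ over the component. Outside this open set, $\rho^\circ=\rho$ a.e. It follows that $\rho^\circ\le\sup\rho$, that $\rho=0$ a.e. on $\{\rho^\circ=0\}$, and that $\int\rho^2/\rho^\circ=\int\rho^\circ$.

Let $g=\rho/\rho^\circ$. Outside the components, $g\le1$ a.e. Within a component, $V\le\overline V$ gives $\int_{u_1}^ug^2\le u-u_1$. So $g\in\mathcal G$ and $\|\rho\|_*\ge\int\rho^\circ$.

Conversely, for any $g\in\mathcal G$, Cauchy–Schwarz and (6) give
$$\int\rho g\le\Big(\int\rho^2/\rho^\circ\Big)^{1/2}\Big(\int g^2\rho^\circ\Big)^{1/2}\le\int\rho^\circ.\qquad\square$$

### Proof of Proposition 1

(a) Let $y<\infty$ and $s\in\mathcal S(\mu)$. By (5), $|D(s\circ Q)|\in\mathcal G$. By polarisation,
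$$\operatorname{cov}[X\wedge y,s(X)]=\int r_y\,D(s\circ Q)\le\|r_y\|_*.$$
Conversely, let $g\in\mathcal G$ be bounded and vanish near $0$. The function $\phi(u)=\int_u^1g(w)\,dw/w-g(u)$ is bounded and satisfies $D\phi=g$. So $s(x)=\phi(p_x)$ belongs to $\mathcal S(\mu)$, and $\operatorname{cov}[X\wedge y,s(X)]=\int r_yg$. Every element of $\mathcal G$ is an increasing limit of such functions $g$, so $\sigma_y=\|r_y\|_*$.

As $y\to\infty$, the covariances converge and $r_y\uparrow r$. Both inequalities therefore extend to $y=\infty$, and $\|r_y\|_*\uparrow\|r\|_*$.

(b) By Fubini's theorem,
$$\int rg=\int_0^\infty p_x\int_{p_x}^1\frac{g(u)}u\,du\,dx.$$
The choice $g=1$ gives $\mathcal E$. For any $g\in\mathcal G$, inequality (6) with $F(u)=1/\max(u,p_x)$ gives $\int_{p_x}^1g^2\,du/u\le1+t_x$. By Cauchy–Schwarz, the inner integral is at most $\sqrt{t_x(1+t_x)}\le t_x+1/2$.

If $r$ is non-increasing, (6) gives $\int rg\le(\int r)^{1/2}(\int g^2r)^{1/2}\le\int r=\mathcal E$.

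Finally, for $x\ge1$,
$$p_x\log(x/m)\le p_xt_x\le2p_x\log x+x^{-2}.$$
The first inequality is Markov's. The second is $\log z\le z$ at $z=1/(x^2p_x)$. So $\mathcal E<\infty$ if and only if $\int_1^\infty p_x\log x\,dx<\infty$, that is, $\mu\in\mathcal P_0$.

(c) By (5), $V(u)=\int_0^ur^2=u\operatorname{var}[X\mid U<u]$. Lemma 1 and Cauchy–Schwarz give $\sigma_*^2=(\int r^\circ)^2\le\overline V(1)=\operatorname{var}[X]$. Equality holds if and only if $\overline V$ is linear, that is, $V(u)\le uV(1)$ for all $u$.

(d) Let $\nu\in\mathcal V_\delta(\mu)$, $\eta^2=(1+\delta)/(1-\delta)$ and $f=X\wedge y$. Take $s\in\mathcal S(\nu)$, centred under $\mu$. Each conditional law of $\mu$ has density at most $\eta^2$ with respect to the corresponding one of $\nu$. So $s/\eta$ and $|s|/\eta$ belong to $\mathcal S(\mu)$, and $\mathrm E_\mu|s|\le\eta$. In particular $\mathrm E_\mu[f|s|]\le\eta(\sigma_y(\mu)+m)$. Hence
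$$\operatorname{cov}_\nu[f,s]\le\mathrm E_\mu[fs]+\delta\,\mathrm E_\mu[f|s|]+2m\delta\,\mathrm E_\mu|s|\le\eta\big((1+\delta)\sigma_y(\mu)+3\delta m\big).$$
This bounds $\sigma_y(\nu)$. For $\delta\le1/4$ we have $\mu\in\mathcal V_{2\delta}(\nu)$, so the two laws can be exchanged. The claim then follows from (a). $\square$

### Proof of Theorem 1

Fix a centred $s\in\mathcal S(\mu)$ with $\Gamma=\operatorname{cov}[X,s(X)]>0$, and fix $0<\varepsilon\le\min(\delta,1/5)$. For $\theta$ in $\Theta=\{\theta:|\theta|\,\|s\|_\infty\le\varepsilon\}$, let $d\nu_\theta=(1+\theta s)\,d\mu$. This law belongs to $\mathcal V_\delta(\mu)$ and has mean $m_\theta=m+\theta\Gamma$.

A sample above $x$ has likelihood ratio $(1+\theta s)/(1+\theta\bar s_x)$ with respect to $\theta=0$, where $\bar s_x=\mathrm E_\mu[s\mid X>x]$. Its score is $s/(1+\theta s)$ minus the conditional mean of this quantity under $\nu_\theta$. The map $z\mapsto z/(1+\theta z)$ is $(1-\varepsilon)^{-2}$-Lipschitz on $[-\|s\|_\infty,\|s\|_\infty]$. So the conditional variance of the score is at most
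$$I=(1+\varepsilon)/(1-\varepsilon)^5.$$
Thresholds with $p_x=0$ contribute a ratio equal to 1.

Let $Z\in\mathcal A_c$, and let $L_\theta$ be the product of the $\tau$ ratios. It is the likelihood ratio of the run, because $\tau$ is a.s. finite under each $\nu_\theta$. The score $\partial_\theta\log L_\theta$ is a stopped martingale. It has mean $0$ and second moment at most $Ic$.

We now use the argument of the van Trees inequality (Gill and Levit 1995). Let $q$ be a $C^1$ density on $\Theta$ that vanishes at the endpoints and has finite Fisher information $I_q$. For each run, integration by parts gives
$$\int_\Theta(Z-m_\theta)\,\partial_\theta(qL_\theta)\,d\theta=\Gamma\int_\Theta qL_\theta\,d\theta.$$
Take the expectation under $\mu$ and apply Cauchy–Schwarz, which also justifies Fubini's theorem when the risk is bounded. We obtain
$$\Gamma^2\le(Ic+I_q)\,\sup_{\theta\in\Theta}\mathrm E_{\nu_\theta}[(Z-m_\theta)^2]. \tag{7}$$

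For (a), let $c\to\infty$, then $\varepsilon\to0$, and take the supremum over $s$. For (b), apply (7) to the average of $n$ independent copies of $Z$, let $n\to\infty$, and conclude in the same way.

For (c), we have $\sigma_*=\infty$, so we may choose $\Gamma>4M$. Take $\theta=1/(2\sqrt c)$, which lies in $\Theta$ for large $c$. The ratio of one sample is $1+z$, where $z=\theta(s-\bar s_x)/(1+\theta\bar s_x)$ is conditionally centred under $\mu$ and $|z|\le1/2$. Since
$$-\log(1+z)\le-z+z^2\qquad(|z|\le1/2), \tag{8}$$
each sample contributes at most $2\theta^2$ to the Kullback–Leibler divergence $\mathrm{KL}(\mathrm P_\mu\Vert\mathrm P_{\nu_\theta})$ between the laws of the run. By optional stopping, this divergence is at most $2\theta^2c=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

The two means differ by more than $2M/\sqrt c$. The two error probabilities therefore sum to at least $1/2$. $\square$

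### Proof of Proposition 2

On the scale $t=t_x$, a sample above a threshold exceeds it by a standard exponential variable. By lack of memory, the $T_i=t_{X_i}$ are the jump times of a pure birth process $M(t)$ with intensity $N(t)=N_{M(t)+1}$, where $N_{K+1}=0$.

Put $P(t)=\pi_{M(t)}$ and $\omega(t)=P(t)/N(t)$, with $\omega=0$ from time $T_K$ on. At $T_i$, for $i<K$, $\omega$ is multiplied by $(N_i-1)/N_{i+1}\le1$. Hence $\omega\le1/N_1$.

For a bounded Borel function $\phi$, consider
$$Y_t=\sum_{T_i\le t}(\pi_{i-1}-\pi_i)\,\phi(e^{-T_i})+P(t)\,e^t\int_0^{e^{-t}}\phi .$$
Between jumps its derivative is $P(t)D\phi(e^{-t})$. At $T_i$ it jumps by $-\omega(T_i-)D\phi(e^{-T_i})$. So
$$dY_t=-\omega(t-)\,D\phi(e^{-t})\,\big(dM(t)-N(t)\,dt\big).$$
The integrand is bounded and $M\le K$, so $Y$ is an $L^2$-bounded martingale. Thus
$$\mathrm E[Y_\infty]=\int_0^1\phi,\qquad\operatorname{var}[Y_\infty]=\int_0^\infty D\phi(e^{-t})^2\,\mathrm E[P(t)\omega(t)]\,dt. \tag{9}$$

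For $\phi=\mathbf 1_{(0,e^{-t})}$ we have $Y_\infty=P(t)$. Hence $\mathrm E[P(t)]=e^{-t}$, which gives $\mathrm E[\widehat p_x]=p_x$. (If $p_x=0$, then $\widehat p_x=0$ a.s.) Using $\omega\le1/N_1$ and (5) in (9), we also get
$$\operatorname{var}[P(t)]\le e^{-t}/N_1. \tag{10}$$

For $\phi=Q\wedge y$ we have $Y_\infty=\int_0^y\widehat p_x\,dx$ and $D\phi=r_y$. For $g\in\mathcal G$, Cauchy–Schwarz gives
$$\int_0^1r_yg=\mathrm E\int_0^\infty(r_yg)(e^{-t})\,\omega(t)N(t)\,dt\le\sqrt v\,\Big(\mathrm E\sum_{i=1}^Kg(e^{-T_i})^2\Big)^{1/2}.$$
The last sum is the sum of $g(p_X)^2$ over the $K$ samples drawn. Given the past, the value $p_X$ of a new sample is uniform on some interval $(0,u)$. So each term has mean at most 1, and $\sigma_y\le\sqrt{Kv}$. $\square$

### Proof of Lemma 2

(a) We have $2^kW_k\le a_k\le2^k(W_k+1/y_k)$. Also $\mathrm E[\Phi_\gamma(X)]=\int\Phi_\gamma'(x)\,p_x\,dx$, and on $B_k$ the derivative $\Phi_\gamma'$ lies between two constant multiples of $2^kk^\gamma$.

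(b) The mean is given by Proposition 2. Let $N=2^k$. Up to its jump of rank $2N^2+1$, $M(t)$ coincides with a Poisson process $\Pi$ of rate $N$. Afterwards $P(t)\le e^{-2N}=y_k^{-2}$. Hence
$$\mathrm E[\widehat p_x^{\,2}]\le\mathrm E\big[(1-1/N)^{2\Pi(t_x)}\big]+y_k^{-4}=p_x^{2-1/N}+y_k^{-4}\le(e^2+1)\max(p_x,y_k^{-2})^2.$$
Since $e^2+1\le9$, Minkowski's inequality concludes.

(c) Let $L=2^{k+1}$, and let $\Pi$ be the Poisson process of rate $N$ attached to the probe. Then
$$M_x/N=\min(\Pi(t_x)/N,\,L),\qquad\max(p_x,y_k^{-2})=e^{-\min(t_x,L)}.$$
The two minima differ by at most $\Xi=\sup_{t\le L}|\Pi(t)/N-t|$. For $t_x>L$ this uses the monotonicity of $\Pi$. So $|\log(\widehat a_k/a_k)|\le\Xi$.

Now apply Doob's inequality to the submartingales $\exp(\pm\theta(\Pi(t)/N-t))$. Their means at time $L$ are at most $e^{L\theta^2/N}$, because $e^w-1-w\le w^2$ for $|w|\le1$. $\square$

### Proof of Proposition 3

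Sum (2) over $k$. With (3) and $\gamma>1/2$,
$$\sum_ka_k^2/b_k\le\Big(\sum_ka_k/\sqrt{b_k}\Big)^2\le C\Big(\sum_kk^\gamma a_k\Big)^2.$$
Both assertions on convergence now follow from Lemma 2(a). $\square$

### Proof of Theorem 2

**Existence for $\gamma\ge1/2$.** It suffices to treat $\gamma=1/2$. Then $A_k=\sqrt k\,a_k$ is summable. Put $\beta_k=4^{-k}/k$ and $\delta_k=(\log(k+2))^{-3/2}$.

Independently for each $k$, proceed as follows. With probability $\beta_k$, probe the block with $\lceil\delta_k2^k\rceil$ points. Set $q_k=1$ if $\widehat a_k>1/k$, and $q_k=\delta_k$ otherwise. Then, with probability $q_k$, compute $\xi_k$ and set $Z_k=\xi_k/(\beta_kq_k)$. In all other cases set $Z_k=0$.

Only finitely many blocks are probed, a.s. The sum $\sum_kZ_k$ is unbiased, and $\mathrm E[Z_k^2]\le9A_k^2\,\mathrm E[1/q_k]$. Lemma 2(c) with $\theta=\sqrt{\delta_k}$ gives
$$\mathrm P\big[|\log(\widehat a_k/a_k)|\ge\tfrac14\log k\big]\le2\exp\big(2-\tfrac14\sqrt{\delta_k}\log k\big)\le C\delta_k. \tag{11}$$

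If $a_k>k^{-3/4}$, then (11) gives $\mathrm E[1/q_k]\le1+C$. Otherwise $A_k\le k^{-1/4}\le C\delta_k$, while $1/q_k\le1/\delta_k$. In both cases $\mathrm E[Z_k^2]\le C(A_k^2+A_k)$, so the variance is finite.

The expected cost of block $k$ is at most $C(\delta_k+\mathrm P[q_k=1])/k$. If $a_k<k^{-5/4}$, then $\mathrm P[q_k=1]\le C\delta_k$ by (11). Otherwise $1/k\le A_k$. The total expected cost is thus at most $C\sum_k(\delta_k/k+A_k)<\infty$.

**Impossibility for $\gamma<1/2$.** Suppose that an algorithm $Z$ has the stated properties.

*Step 1: a local bound.* The space $\mathcal P_\gamma$ is complete for the distance
$$d(\mu,\nu)=\int(1+\Phi_\gamma)\,d|\mu-\nu|.$$
The laws with unbounded support form a non-empty $G_\delta$ subset $\mathcal M$, which is therefore a Baire space.

If $\mu_n\to\mu$ in $\mathcal M$, each conditional law converges in total variation. By coupling and dominated convergence, so does the joint law of the seed and of the first $i$ steps, for every $i$. Hence
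$$\mu\mapsto\mathrm E_\mu[\tau+Z^2]=\sup_i\mathrm E_\mu\big[\min(\tau+Z^2,i)\,\mathbf 1_{\tau\le i}\big]$$
is lower semicontinuous on $\mathcal M$. It is finite everywhere. By Baire's theorem, it is bounded by some $\Lambda$ on a non-empty open subset $O$ of $\mathcal M$.

*Step 2: a reference law.* Let $h(t)=e^t(t\log t)^{-2}$, which increases for $t\ge4$. The function $(1+\Phi_\gamma(h(t)))e^{-t}$ is of order $t^{-1}(\log t)^{\gamma-2}$, so it is integrable at infinity. Take $\mu'\in O$ and a standard exponential variable $E$, and put
$$\mu=(1-e^{-t_0})\,\mu'\big(\cdot\mid X\le h(t_0)\big)+e^{-t_0}\operatorname{Law}\big(h(t_0+E)\big).$$
This law tends to $\mu'$ as $t_0\to\infty$. Fix $t_0\ge4$ such that $\mu\in O$. Under $\mu$ we have $p_{h(t)}=e^{-t}$ for $t\ge t_0$.

*Step 3: alternatives.* For large $k$, let $I_k=[2^k,2^{k+1})$ and $\ell_k=\log(k^{3/2}\log k)$. Let $\psi_k$ be the continuous function that vanishes outside $I_k$, equals $\ell_k$ on its middle third, and is affine on each of the other two thirds. Then
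$$|\psi_k'|\le\theta_k:=3\ell_k2^{-k}\le1/2.$$
Let $\nu_k$ have tail $p_xe^{\psi_k(t_x)}$. Its density with respect to $\mu$ is $(1-\psi_k'(t_x))e^{\psi_k(t_x)}$. Therefore
$$d(\nu_k,\mu)\le Ce^{\ell_k}k^{\gamma-2}=Ck^{\gamma-1/2}\log k\to0,$$
so $\nu_k\in O$ for large $k$. Integrating over the middle third of $I_k$ gives
$$m_{\nu_k}-m=\int_{I_k}(e^{\psi_k(t)}-1)\,e^{-t}h'(t)\,dt\ \ge\ \frac{e^{\ell_k}}{C\,2^kk^2}\ \ge\ \frac{\theta_k}{C\sqrt k}. \tag{12}$$

*Step 4: information.* Consider a sample above $x$, and let $T$ be its value on the scale $t$. Under $\mu$, $T-t_x$ is standard exponential, so $\mathrm E[\psi_k(T)-\psi_k(t_x)]=\mathrm E[\psi_k'(T)]$. By (8), the divergence contributed by this sample is
$$\mathrm E\big[-\log(1-\psi_k'(T))-\psi_k'(T)\big]\le\theta_k^2\,\mathrm P[T\in I_k].$$
Let $\tau_k$ count the samples with $T\in I_k$. The log-likelihood increments are bounded and $\mathrm E_\mu[\tau]<\infty$. So optional stopping gives $\mathrm{KL}(\mathrm P_\mu\Vert\mathrm P_{\nu_k})\le\theta_k^2\,\mathrm E_\mu[\tau_k]$.

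The squared Hellinger distance is at most this divergence. By unbiasedness and Cauchy–Schwarz,
$$(m_{\nu_k}-m)^2\le\int Z^2\big(\sqrt{d\mathrm P_{\nu_k}}+\sqrt{d\mathrm P_\mu}\big)^2\int\big(\sqrt{d\mathrm P_{\nu_k}}-\sqrt{d\mathrm P_\mu}\big)^2\le4\Lambda\theta_k^2\,\mathrm E_\mu[\tau_k].$$
With (12), this gives $\mathrm E_\mu[\tau_k]\ge1/(Ck)$ for all large $k$. The intervals $I_k$ are disjoint, so $\mathrm E_\mu[\tau]=\infty$, a contradiction. $\square$

### Proof of Proposition 4

By Lemma 1, $1/y\le G_0\le2y$. So $G$ is non-increasing with values in $[y^8,2y^{10}]$, and $N_1\ge y^8$.

*Validity.* If $N_i\ge2$, then
$$\pi_iG(\pi_i)\ge(1-1/N_i)\,\pi_{i-1}G(\pi_{i-1})>(N_i-1)^2/N_i>N_i-2.$$
Hence $N_{i+1}\ge N_i-1$. The $N_i$ are bounded, so $\pi_i$ decreases geometrically and the rule stops.

*Length.* We have $N_i\le\pi_{i-1}G(\pi_{i-1})+1$ and $\pi_{i-1}-\pi_i=\pi_{i-1}/N_i$. Dividing by $N_i$ gives
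$$1\le\int_{\pi_i}^{\pi_{i-1}}G+\frac1{N_i}.$$
Since $N_{K-1}\ge2$, we have $\pi_{K-2}>1/(2y^{10})$. Thus $\sum_i1/N_i\le2-\log\pi_{K-2}\le2+\log(2y^{10})\le y^8$. Also $\int_0^1G\le y^9(2/y+\int_0^1G_0)$, and $\int_0^1G_0=\|\widetilde r\|_*+1/y$. Summing over $i$,
$$K\le y^9\big(\|\widetilde r\|_*+4/y\big)\le2y^{10}. \tag{13}$$

*Variance.* Condition on the pilot and write $u=e^{-t}$. If $0<P(t)\le u+y^{-2}$, then
$$\omega(t)\le\frac1{G(P(t))}\le\frac1{y^9G_0(u)}.$$
By (10) and Chebyshev's inequality, the event $P(t)>u+y^{-2}$ has probability at most $uy^4/N_1$. On this event, $P\omega\le1/N_1$. Therefore
$$\mathrm E[P(t)\omega(t)]\le u\Big(\frac1{y^9G_0(u)}+y^{-12}\Big).$$
Let $\Delta=\|\widetilde r-r_y\|_{L^2}$. Use (9), the bound $r_y^2\le\widetilde r^{\,2}+2y|\widetilde r-r_y|$ and Lemma 1 to obtain
$$y^9v\le\int_0^1\frac{r_y^2}{G_0}+\frac1y\le\|\widetilde r\|_*+2y^2\Delta+\frac1y. \tag{14}$$

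*Pilot error.* Let $\widetilde Q(u)=\int_0^y\mathbf 1_{u\le\widetilde p_x}\,dx$, so that $\widetilde r=D\widetilde Q$. By (5),
$$\Delta^2\le\|\widetilde Q-Q\wedge y\|_{L^2}^2\le y\int_0^y|\widetilde p_x-p_x|\,dx.$$
Hence $\mathrm E[\Delta^2]\le y^2/(2\sqrt{n_0})\le y^{-6}$. Elements of $\mathcal G$ have $L^2$ norm at most 1, so $\big|\|\widetilde r\|_*-\sigma_y\big|\le\Delta$. Proposition 2, (13) and (14) now give
$$\sigma_y\le\sqrt{Kv}\le\sigma_y+3y^2\Delta+4/y.$$
Both bounds follow. $\square$

### Proof of Theorem 3

(a) Round $j$ of Step 1 costs at most $4\cdot4^{k_1}2^{-j}$, so Step 1 costs at most $8\cdot4^{k_1}2^{-J}$. Since $\sum_kd_k\le2^{-J}$, Step 2 costs at most
$$3\sum_{k_0<k\le k_1}\big(4^{k_1}(b_k+d_k)+4^k\big)\le10\cdot4^{k_1}.$$
Hence $\tau'\le0.36\,c$. Moreover $c_3\le1+0.06\,c$, $n_0\le c^{16/30}+1$ and $K\le2c^{1/3}$. For $c\ge c_0$ it follows that
$$c/4\le KR\le c. \tag{15}$$
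The total cost is at most $c-c_3$ plus the cost of Step 3. The latter equals 1 for $\widehat\alpha_c$, and has mean at most $c_3$ for $\widehat Z_c$.

Given Step 1, $H_2$ has mean $\sum_{k_0<k\le k_1}W_k$. Both versions of $H_3$ have mean $\sum_{k>k_1}W_k$. Let $\mathcal H$ be the $\sigma$-field generated by Steps 1–3 and the pilot. Then
$$\mathrm E[H_4\mid\mathcal H]=\sum_{k\le k_0}W_k,\qquad\operatorname{var}[H_4\mid\mathcal H]=v/R. \tag{16}$$
This proves unbiasedness.

We prove (b) and (c) directly under $\nu_c$, which includes the case $\nu_c=\mu$. From now on $a_k$, $W_k$ and $\sigma_y$ refer to $\nu_c$, and $\sigma_*$ refers to $\mu$. The hypothesis of (c) implies $\mu\in\mathcal P_0$, by Cauchy–Schwarz and Lemma 2(a). Since $a_k(\nu_c)\le2a_k(\mu)$ and $k_0\to\infty$,
$$\varepsilon_c:=\sum_{k>k_0}a_k\to0.$$
Note also that $4^{-k_1}\le200/c$.

(b) *The probes.* Define the probes of all rounds, including those that are not performed. In round $j$, Lemma 2(c) with $\theta=2\le N$ gives
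$$\mathrm E\big[e^{|\log(\widehat a_k/a_k)|}\big]\le1+2\exp(2^{j+3})\le\kappa_j.$$
Consequently
$$\mathrm E[d_{k,j}]\le2^j\kappa_j^2\,a_k,\qquad\mathrm E[a_k^2/d_{k,j}]\le2^{-j}a_k. \tag{17}$$
For fixed $j\ge1$ and large $c$, Markov's inequality yields
$$\mathrm P[J<j]\le\mathrm P\Big[\sum_kd_{k,j}>2^{-j}\Big]\le4^j\kappa_j^2\,\varepsilon_c\to0.$$
So $J\to\infty$ in probability. By (2) and the bound on Step 1,
$$\mathrm E[\tau']\le4^{k_1}\Big(11\,\mathrm E[2^{-J}]+3\sum_{k>k_0}b_k\Big)=o(c).$$
The numbers $c_3$, $n_0$ and $K$ are $o(c)$ as well. Hence $KR/c\to1$ in probability.

*The middle blocks.* By (2), the variance of $\sqrt c\,H_2$ given Step 1 is at most
$$1800\sum_{k_0<k\le k_1}\frac{a_k^2}{b_k+d_k}.$$
On $\{J\ge1\}$ the sum is at most $\sum_j\sum_ka_k^2/d_{k,j}$, whose mean is at most $\varepsilon_c$ by (17). So the conditional variance tends to $0$ in probability. The conditional mean is constant, hence $\sqrt c\,(H_2-\mathrm E[H_2])\to0$ in probability.

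*The far tail.* We have $H_3\ge0$ and $\sqrt c\,\mathrm E[H_3]\le\sqrt c\,2^{-k_1}\varepsilon_c\to0$.

*The body.* Propositions 4 and 1(d) show that $Kv\to\sigma_*^2$ in $L^1$, and that $\|\widetilde r\|_*\to\sigma_*$ in probability. With (15) and $KR/c\to1$, we obtain
$$cv/R\to\sigma_*^2\quad\text{in }L^1. \tag{18}$$
Given $\mathcal H$, the variable $\sqrt c\,(H_4-\mathrm E[H_4])$ is a sum of $R$ centred *iid* terms with total variance $cv/R$. Each term is bounded by
$$\frac{y\sqrt c}R\le\frac{4yK}{\sqrt c}\le8\,c^{-2/15}.$$
By Lindeberg's theorem, applied along subsequences on which (18) holds a.s., its conditional characteristic function converges in probability to that of $\mathcal N(0,\sigma_*^2)$. Taking expectations and applying Slutsky's lemma proves (b).

(c) By (16), $H_4$ is uncorrelated with $H_2+H_3$. The terms $H_2$ and $H_3$ are independent. By (2) and $d_k\ge0$,
$$c\operatorname{var}[H_2+H_3]\le1800\sum_{k>k_0}a_k^2/b_k,$$
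which is finite and tends to $0$. Finally $H_4$ is bounded, and $c\operatorname{var}[H_4]=\mathrm E[cv/R]\to\sigma_*^2$ by (18). $\square$

### Proof of Corollary 1

Theorem 1(a) gives the lower bound, and settles the case $\sigma_*=\infty$. If $\mu\in\mathcal P_0$, run $\widehat Z_c$ with $b_k=a_k(\mu)/\sum_ja_j(\mu)$. If the upper bound failed, there would be $\delta_n\to0$, $c_n\to\infty$ and $\nu_n\in\mathcal V_{\delta_n}(\mu)$ with $\liminf_nc_n\operatorname{var}_{\nu_n}[\widehat Z_{c_n}]>\sigma_*^2$. This contradicts the last assertion of Theorem 3. $\square$
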